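\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\dm}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\bd}[2]{D[#1\,\|\,#2]}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ensembling in Dual Space: a Proof by Vertical Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging models in the dual space of a Bregman divergence lowers their variance without moving their bias. This is the main theoretical result of \citet{gupta}. Existing arguments pass through a formula for the central prediction or through the bias-variance decomposition, and most also use convex conjugation and Jensen's inequality. We give a proof of a few lines that needs none of these. Viewed as a function of the label, the expected loss of the ensemble is that of a single model minus a nonnegative constant. The minimizer of this function determines the bias and its minimum is the variance, so both conclusions follow at once. The same argument gives the generalized laws of total expectation and variance. It also shows that an identity used implicitly in the original proof is necessary for the bias to be conserved.
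\end{abstract}

\section{Introduction}
Under the squared error, the benefit of an ensemble is easy to describe: averaging identically distributed models removes some variance and has no effect on the bias. Classification losses behave differently. \citet{gupta} showed that under the KL divergence, averaging probabilities can move the bias in either direction. They also showed how to restore the classical behavior for a general Bregman divergence, by averaging the gradients of its generator instead of the predictions. We take this \emph{dual ensembling theorem}, their Proposition~5.4, to be the main theorem of that paper.\footnote{Statement numbers refer to the June 2022 arXiv version.}

Bias and variance are both measured from the \emph{central prediction}, which is defined by a minimization problem. Earlier proofs solve that problem first and then work with the solution. However, the theorem only compares two instances of the problem, one for a single model and one for the ensemble. The two objectives differ by a constant, so neither problem has to be solved.

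The pointwise identity behind this observation is known, and we reprove it in two lines. Our contribution is to notice that it implies the whole theorem directly from the definitions. The earlier proofs are short once the theory of the central prediction is in place; the present proof removes the need for that theory.

\paragraph{Contributions.} Treating the expected loss as a function of the label, we obtain the following.
\begin{itemize}[leftmargin=*]
\itemsep0em
\item A proof of the dual ensembling theorem that uses only the definition and the nonnegativity of a Bregman divergence (Theorem~\ref{thm:main}). It relies on no other proposition in this paper or elsewhere.
\item A description of what happens when the average of the gradients is not itself a gradient: the variance claim survives, and the bias claim fails (Proposition~\ref{prop:sharp}).
\item Short proofs of the accompanying results of \citet{gupta} on primal ensembles, total variance and conditional estimates (Propositions~\ref{prop:primal} and~\ref{prop:conditional}).
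\end{itemize}

\section{Related work}
\paragraph{Bias-variance decompositions.} \citet{pfau} established the decomposition for Bregman divergences, together with a gradient characterization of the central prediction; see also \citet{banerjee} and \citet{nielsen} on Bregman centroids. \citet{heskes25} characterized the losses that admit such a decomposition. Both \citet{heskes25} and \citet[Proposition~6]{kamatsuka} vary the label in a decomposition in order to identify a minimizer. We use the same device, but to compare two random predictions, and without having the decomposition available.

\paragraph{Proofs by convex conjugation.} The proof of \citet{gupta} swaps the arguments of the divergence by passing to the convex conjugate. It then applies the theorem of \citet{banerjee} that the mean minimizes the expected divergence, which gives a formula for the central prediction. The bias claim follows from this formula, and the variance claim from a second swap and Jensen's inequality. The result also appears in \citet{adlam}. \citet{gruber} extend the conjugate approach to proper scores, where the variance becomes a Jensen gap. The Rao--Blackwell theorem of \citet[Theorem~1]{kamatsuka} likewise uses the swap, Jensen's inequality and the formula for the central prediction.

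\paragraph{Ambiguity decompositions.} The pointwise identity~\eqref{eq:pointwise} below is due to \citet{krogh} for the squared error and to \citet{heskes98} for the KL divergence. \citet[Section~4]{neyman} show for proper scoring rules that the gain from pooling gradients is nonnegative and independent of the outcome, which is the same fact. They also isolate the condition under which such pooling is possible, calling it \emph{convex exposure}.

The work closest to ours is that of \citet{wood}, who state the identity for Bregman divergences (their Theorem~11). They derive it from Pfau's decomposition, and combine it with the decomposition of each member to express the risk through average bias, average variance and \emph{diversity}. Their diversity is our constant $c$. To reach the dual ensembling theorem from there, one must still pass from the members' bias and variance to those of the ensemble.\footnote{We recall, but have not rechecked, that a preprint version of that work does so through a ``disparity'' between centroids, which vanishes for identically distributed members.} This is the simplest earlier route we know, and we compare it with ours in Remark~\ref{rmk:compare}.

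\section{Bias and variance}
This section contains only definitions. The main theorem is proved where it is stated, and the proofs of the side results are collected in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}
Fix a convex set $\X\subseteq\mathbb R^d$ of labels, a convex subset $\X_0\subseteq\X$ of predictions, and a strictly convex function $F:\X\to\mathbb R$ that is differentiable at each point of $\X_0$. We write $x^*=\nabla F(x)$, with gradients taken within the affine hull of $\X$. For $z\in\X$ and $x\in\X_0$, the Bregman divergence is
\begin{equation}\label{eq:bd}
\bd zx=F(z)-F(x)-\langle x^*,z-x\rangle .
\end{equation}
A strictly convex function lies above each of its tangent planes and touches it once. Hence $\bd zx\ge0$, with equality exactly when $z=x$.

\citet{gupta} take $\X$ closed and $\X_0=\X$. Allowing a smaller $\X_0$ also covers the KL divergence with one-hot labels: there $\X$ is the simplex, $\X_0$ is its relative interior, and $F(x)=\sum_jx_j\log x_j$.

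\subsection{The expected loss as a function of the label}
For a random prediction $X$, define $L_X:\X\to[0,\infty]$ by
\[L_X(z)=\E\,\bd zX .\]

\begin{definition}[Central prediction, variance and bias]\label{def:central}
The \emph{central prediction} $\dm X$ is the unique minimizer of $L_X$. The \emph{variance} is $\V X=\E\,\bd{\dm X}X=\min L_X$. The \emph{bias} at a label $y$ is $\bd y{\dm X}$.
\end{definition}

These are the definitions of \citet{gupta}. They presuppose that $L_X$ has a finite minimum, attained at a unique point of $\X_0$, and we assume this of the single model $X$ throughout. In the setting of \citet{gupta}, the assumption only excludes the case $L_X\equiv\infty$ (Appendix~\ref{app:existence}).

\section{Ensembles and the expected loss}
By Definition~\ref{def:central}, the bias depends only on where $L_X$ is smallest, and the variance only on how small it gets. We therefore ask what each form of ensembling does to this function.

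\subsection{Primal ensembling}
Under a convexity assumption, the arithmetic mean lowers $L_X$. It may also move the minimizer.

\begin{proposition}[{\citealp[Propositions~5.1 and~5.2]{gupta}}]\label{prop:primal}
Let $\bar X$ be the arithmetic mean of $n\ge2$ independent copies of $X$.
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item If $D$ is convex in its second argument, then $L_{\bar X}\le L_X$, so the variance cannot increase.
\item Let $D$ be the KL divergence and $X=(Q,1-Q)$, where $Q$ is nonconstant and takes finitely many values in $(\frac12,1)$. Then $\bar X$ has strictly larger bias than $X$ at the label $(1,0)$, and strictly smaller bias at $(0,1)$.
\end{enumerate}
\end{proposition}

\subsection{Dual ensembling}
Dual ensembling translates the graph of $L_X$ straight down.

\begin{definition}[Dual ensemble]
The \emph{dual ensemble} of $X_1,\dots,X_n$, written $\hat X=(\frac1n\sum_iX_i^*)^*$ by \citet{gupta}, is the prediction $\hat X$ satisfying
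\begin{equation}\label{eq:dual}
\hat X^*=\avg X_i^* .
\end{equation}
\end{definition}

This is the arithmetic mean for the squared error, and the normalized geometric mean for the KL divergence. Section~\ref{sec:sharp} treats divergences for which~\eqref{eq:dual} may have no solution.

\begin{theorem}[{\citealp[Proposition~5.4]{gupta}}]\label{thm:main}
Let $D$ be a Bregman divergence, let $X_1,\dots,X_n$ each have the distribution of $X$, and let $\hat X$ be their dual ensemble. Then $\hat X$ has a central prediction, and for every label $y$,
\[\bd y{\dm\hat X}=\bd y{\dm X}\qquad\text{and}\qquad\V\hat X\le\V X .\]
\end{theorem}

\begin{proof}
The function $z\mapsto\frac1n\sum_i\bd z{X_i}-\bd z{\hat X}$ is affine, because the terms $F(z)$ from~\eqref{eq:bd} cancel. Its slope $\hat X^*-\frac1n\sum_iX_i^*$ is zero, so it equals its value at $z=\hat X$:
\begin{equation}\label{eq:pointwise}
\avg\bd z{X_i}=\bd z{\hat X}+\avg\bd{\hat X}{X_i}\qquad\text{for all }z\in\X .
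\end{equation}
All terms are nonnegative and the last does not involve $z$. Taking expectations gives
\[L_X=L_{\hat X}+c\]
for a constant $c\ge0$, which is finite since $\min L_X$ is. Thus $L_{\hat X}$ has the same unique minimizer as $L_X$, and its minimum is lower by $c$. That is, $\dm\hat X=\dm X$ and $\V\hat X=\V X-c$.
\end{proof}

\begin{remark}
The proof does not use independence, and it integrates only nonnegative scalars. In particular, it never asks whether $\E X^*$ exists or is a gradient. The variance falls by exactly $c=\E\frac1n\sum_i\bd{\hat X}{X_i}$, which is positive unless all members agree almost surely.
\end{remark}

\begin{remark}\label{rmk:compare}
Written out from Definition~\ref{def:central}, the route through \citet{wood} has five steps. One characterizes the central prediction by its gradient, deduces the bias-variance decomposition, specializes it to get~\eqref{eq:pointwise}, applies it again to each member, and identifies the resulting terms with the bias and variance of the ensemble. The proof above checks~\eqref{eq:pointwise} directly and takes one expectation. The other four steps disappear, and no conjugate function or appeal to Jensen's inequality replaces them.
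\end{remark}

\subsection{When the average is not a gradient}\label{sec:sharp}
The first line of the proof in \citet{gupta} uses~\eqref{eq:dual}, so Theorem~\ref{thm:main} covers every case that their proof does. Their notation also admits a broader reading. One can interpret $(\frac1n\sum_iX_i^*)^*$ as the gradient of the conjugate $F^*(\theta)=\sup_{z\in\X}\{\langle\theta,z\rangle-F(z)\}$ at $\frac1n\sum_iX_i^*$, even when this average is not a gradient of $F$. The ensemble is then $a(X_1,\dots,X_n)$, where
\begin{equation}\label{eq:projected}
a(x_1,\dots,x_n)=\argmin_{z\in\X}\avg\bd z{x_i}.
\end{equation}
This combiner, also considered by \citet{neyman} and \citet{wood}, solves~\eqref{eq:dual} whenever a solution exists. The next result settles the theorem under this reading too.

\begin{proposition}\label{prop:sharp}
Let $\X_0=\X$ be closed, fix $n\ge2$, and let $\tilde X=a(X_1,\dots,X_n)$ for independent copies $X_i$ of $X$.
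\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item The inequality $\V\tilde X\le\V X$ always holds.
\item The biases of $\tilde X$ and $X$ agree for all labels and all distributions of $X$ if and only if~\eqref{eq:dual} has a solution for every $n$-tuple of predictions.
\end{enumerate}
\end{proposition}

\begin{remark}
The condition in (ii) can fail. Let $F(x)=\sum_j(x_j\log x_j-x_j)$ on the triangle with vertices $(1,4)$, $(4,1)$, $(4,4)$, and let $X$ take these values with probabilities $\frac14,\frac14,\frac12$. Since $\nabla L_X(z)=\log z-\E\log X$, we have $\dm X=(2\sqrt2,2\sqrt2)$. For $n=2$, the ensemble is the coordinatewise geometric mean unless the members are $(1,4)$ and $(4,1)$. In that event, which has probability $\frac18$, the geometric mean $(2,2)$ lies outside the triangle and $\tilde X=(\frac52,\frac52)$. Hence $\dm\tilde X=(\frac54)^{1/8}\,\dm X$, and the bias at the label $y=\dm X$ rises from zero.
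\end{remark}

\section{Total variance and conditional estimates}
The proof of Theorem~\ref{thm:main} still works when the average over members is replaced by a conditional expectation. This recovers Proposition~3.5, Lemmas~3.9 and~3.10, and Proposition~4.1 of \citet{gupta}, who denote the variable $W$ below by $\dm[X\mid Z]$.

\begin{proposition}\label{prop:conditional}
Let $X^*$ be integrable and let $Z$ be any random variable. Let $W$ be a $Z$-measurable prediction with $W^*=\E[X^*\mid Z]$, and put $\V[X\mid Z]=\E\big[\bd WX\mid Z\big]$. Then $L_X=L_W+\E\,\V[X\mid Z]$, and therefore
\[\dm X=\dm W,\qquad\V X=\E\,\V[X\mid Z]+\V W .\]
If moreover $\E X^*=m^*$ for a prediction $m$, then $\dm X=m$, and for every label $y$,
\[\E\,\bd yX=\bd y{\dm X}+\V X,\qquad\E\,\bd yW=\bd y{\dm X}+\V W .\]
\end{proposition}

Conditioning on $Z$ thus transfers the amount $\V W$ from the variance to the bias. The formula for the central prediction and the bias-variance decomposition at a fixed label, which the earlier proofs start from, appear here as the case of a constant $Z$.

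\section{Conclusion and Future Work}
Dual ensembling subtracts the same amount from the expected loss at every label. Since the central prediction and the variance are the minimizer and the minimum of that loss, this one fact proves both halves of the theorem of \citet{gupta}.

For any other way of combining identically distributed predictions, the two expected losses, when finite, still differ by an affine function of the label. The bias can change only if that function has a nonzero slope. Measuring this slope for trained networks might help explain why \citet{gupta} observe that primal ensembling reduces the bias in practice.

\appendix
\section{Proofs}\label{app:proofs}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Existence of minimizers}\label{app:existence}
Suppose that $\X_0=\X$ is closed. Each function $\bd\cdot x$ is continuous and convex, and vanishes only at $x$. If $\X$ is unbounded, the minimum $\delta$ of this function on $\{z\in\X:\|z-x\|=1\}$ is positive, and convexity gives $\bd zx\ge\delta\|z-x\|$ whenever $\|z-x\|\ge1$. By Fatou's lemma, $L_X$ is lower semicontinuous and tends to infinity as $\|z\|\to\infty$. If it is finite somewhere, it therefore attains its minimum, and the minimizer is unique because $F$ is strictly convex.

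Applied to an empirical distribution, this shows that~\eqref{eq:projected} is well defined. By~\eqref{eq:bd}, the point $a(x_1,\dots,x_n)$ is the unique maximizer of $\langle\theta,z\rangle-F(z)$ over $\X$, where $\theta=\frac1n\sum_ix_i^*$. For a closed proper convex function, these maximizers are exactly the subgradients of the conjugate at $\theta$, and a unique subgradient is a gradient \citep[Theorems~23.5 and~25.1]{rockafellar}. Hence $a(x_1,\dots,x_n)=\nabla F^*(\theta)$, as claimed in Section~\ref{sec:sharp}.

\subsection{Ensembling}
\begin{proof}[Proof of Proposition~\ref{prop:primal}]
For (i), take expectations in $\bd z{\bar X}\le\frac1n\sum_i\bd z{X_i}$. This is the argument of \citet{gupta}, unchanged.

For (ii), write $\logit t=\log\frac t{1-t}$. The derivative of $t\mapsto L_X(t,1-t)$ is $\logit t-\E\logit Q$. Hence $\dm X=(t,1-t)$ with $\logit t=\E\logit Q$, and likewise for $\bar X=(\bar Q,1-\bar Q)$. The function $\logit$ is strictly convex on $(\frac12,1)$, since its second derivative is $(1-t)^{-2}-t^{-2}$. The members disagree with positive probability, so $\E\logit\bar Q<\E\logit Q$, and ensembling strictly decreases $t$. The biases at $(1,0)$ and $(0,1)$ are $-\log t$ and $-\log(1-t)$, respectively.
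\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For a tuple $(x_1,\dots,x_n)$, write $a=a(x_1,\dots,x_n)$ and $r=r(x_1,\dots,x_n)=a^*-\frac1n\sum_ix_i^*$. The affine function in the proof of Theorem~\ref{thm:main} now has slope $r$:
\begin{equation}\label{eq:tilt}
\avg\bd z{x_i}-\bd za=\avg\bd a{x_i}+\langle r,z-a\rangle .
\end{equation}

(i) The vector $r$ is the gradient of the objective in~\eqref{eq:projected} at its minimizer over the convex set $\X$. Hence $\langle r,z-a\rangle\ge0$ for all $z\in\X$, and~\eqref{eq:tilt} is nonnegative. It follows that $L_{\tilde X}\le L_X$, and we take minima.

(ii) If~\eqref{eq:dual} is always solvable, then $\tilde X=\hat X$ and Theorem~\ref{thm:main} applies. Otherwise, choose a tuple with $r(x_1,\dots,x_n)\ne0$, and a point $x_0$ in the relative interior of $\X$. Given a probability vector $p=(p_0,\dots,p_n)$, let $X=x_J$ with $J\sim p$. By~\eqref{eq:tilt}, the function $L_X-L_{\tilde X}$ is affine with slope
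\[R(p)=\sum_{j_1,\dots,j_n=0}^np_{j_1}\cdots p_{j_n}\,r(x_{j_1},\dots,x_{j_n}).\]
This is a homogeneous polynomial. Since $r$ is symmetric, the coefficient of $p_1\cdots p_n$ is $n!\,r(x_1,\dots,x_n)\ne0$. Thus $R$ does not vanish identically on any open cone, and there are probability vectors $p$ arbitrarily close to $(1,0,\dots,0)$ with $R(p)\ne0$.

Within the affine hull of $\X$, fix a closed ball $B$ centered at $x_0$ and contained in the relative interior of $\X$. Both $L_X$ and $L_{\tilde X}$ are mixtures of finitely many fixed continuous functions, and both tend to $\bd\cdot{x_0}$ uniformly on $B$ as $p\to(1,0,\dots,0)$. For $p$ close enough, each is therefore smaller at $x_0$ than anywhere on the boundary of $B$. By convexity, each has its minimizer in the interior of $B$, and has zero gradient at that minimizer. Choose such a $p$ with $R(p)\ne0$. The two gradients differ everywhere by $R(p)$, so $\dm\tilde X\ne\dm X$. At the label $y=\dm X$, the bias of $X$ is zero and that of $\tilde X$ is positive.
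\end{proof}

\subsection{Conditioning}
\begin{proof}[Proof of Proposition~\ref{prop:conditional}]
The function $z\mapsto\bd zX-\bd zW$ is affine, with slope $W^*-X^*$ and value $\bd WX$ at $z=W$. Therefore
\[\bd zX=\bd zW+\bd WX+\langle W^*-X^*,z-W\rangle .\]
Under the conditional law given $Z$, the prediction $W$ is constant and the last term is integrable with mean zero. Integrating first under this law and then over $Z$ gives $L_X=L_W+\E\,\V[X\mid Z]$. The constant is finite because $\min L_X$ is. Comparing minimizers and minima yields the first two identities.

If $\E X^*=m^*$, apply what we have just proved with a constant in place of $Z$ and $m$ in place of $W$. This gives $L_X=\bd\cdot m+L_X(m)$, so $\dm X=m$ and $L_X(y)=\bd y{\dm X}+\V X$. Subtracting $\E\,\V[X\mid Z]$ from both sides gives $L_W(y)=\bd y{\dm X}+\V W$.
\end{proof}

\end{document}
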